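# PREDICTING CREATOR EXPOSURE UNDER PERSONALIZED FEEDBACK: A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recommenders favor popular creators, and the resulting clicks make those creators more popular. With a single audience, this loop forgets its history whenever the reinforcement exponent is below one. We determine what replaces this rule when users differ both in what they are shown and in what they click. Let $\Gamma>1$ bound the variation in click probabilities left after removing user activity and creator quality. Exposure converges almost surely to a deterministic limit in every such market if and only if the exponent is at most $\frac12+\frac{\sqrt\Gamma}{1+\Gamma}$. Between this threshold and one, the loop can approximate arbitrary dynamics, including near-monopolies with a random winner and perpetual cycles. This remains true when the recommender's base scores are the true click probabilities. We also find the exact per-user log-share penalty that makes every market predictable under joint popularity and affinity feedback. No global log-share penalty can substitute for it, and reoptimizing under concentration ceilings and entropy floors does not guarantee convergence.

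## 1 INTRODUCTION

A creator's audience can reflect what users like, or it can reflect a few early clicks that the platform amplified (Salganik et al., 2006). The distinction matters for exposure control. If exposure has a deterministic limit, early luck wears off. Otherwise the same users, creators, and policy can produce permanently different outcomes.

The standard criterion comes from urn models. When selection is proportional to popularity raised to a power $\alpha$, history is forgotten for $\alpha<1$ and monopoly emerges for $\alpha>1$ (Pemantle, 2007). Anonymous (2026) derive a log-share penalty threshold from this single-audience model. They also propose the Constrained Welfare Occupancy Program (CWOP), which enforces concentration ceilings and per-user entropy floors in each serving window. Their experiments use many user types with different click probabilities. Their urn results do not cover that setting, and they note that their serving guarantee does not establish convergence of the scores.

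We show that **with personalized users the critical exponent is**

$$\alpha^\star(\Gamma)=\frac12+\frac{\sqrt\Gamma}{1+\Gamma},\tag{1}$$

where $\Gamma$ measures differences in taste. It decreases from one to one-half (Table 1). For example, Anonymous (2026) estimate a growth elasticity near $0.7$, while cautioning that this does not identify $\alpha$. Even if it did, it would exclude lock-in only for $\Gamma$ up to about $23$.

Table 1: The critical exponent, to two decimal places.

| Taste contrast $\Gamma$ | $\to1$ | 4 | 9 | 23 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\alpha^\star(\Gamma)$ | 1.00 | 0.90 | 0.80 | 0.70 | 0.60 | 0.50 |

The paper makes three contributions.

- We prove almost-sure convergence to a unique equilibrium for all exponents up to and including $\alpha^\star(\Gamma)$. The result allows any number of users and creators, any candidate sets, and user-specific exponents. It rests on an explicit Lyapunov function (Section 3).
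- We prove that every exponent in $(\alpha^\star(\Gamma),1)$ supports arbitrary approximate exposure dynamics. The same threshold therefore governs lock-in and nonconvergence (Section 4).
- We determine the per-user penalty needed for predictability in all markets, and show that closed-loop CWOP can follow any dynamics lying strictly inside its ceilings (Section 5).

**Related work.** Our basic model is the heterogeneous trial-offer market. Maldonado et al. (2018) prove convergence for one user type and $\alpha<1$. The closest work is Zhu et al. (2023), who introduce several types and prove that an equilibrium exists. They prove convergence for a common exponent below one in two cases: when the serving weights do not depend on the type, and when the click probabilities do not. The first case reduces to one audience. The second has a concave potential, as do the graph-based urns of Benaïm et al. (2015). We treat the general case, in which both depend on the type.

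The exponent $1/2$ appears as a sufficient condition for urns on infinite graphs (Couzinié & Hirsch, 2021). Contraction in a logarithmic maximum norm is also a standard route to equilibrium uniqueness (Allen et al., 2020). We use that idea in Theorem 3(i), but it does not reach (1).

Theorem 2 is in the spirit of Smale (1976), who embeds arbitrary dynamics in competing-species systems. Our serving rule is fixed, so the dynamics must be encoded in the user population. We borrow quadratic reduction (Kerner, 1981) and the realization of Taylor coefficients at a degenerate equilibrium (Poláčik, 1991). The passage from mean dynamics to random serving follows the stochastic approximation method (Benaïm, 1999).

## 2 Preliminaries and Problem Formulation

### 2.1 Markets and Feedback

A *market* has finitely many request types $u$, with probabilities $q_u>0$ and nonempty finite candidate sets $\mathcal C_u$. Every creator is a candidate for some type. Each eligible pair has a base weight $w_{u,c}>0$ and a click probability $p_{u,c}\in(0,1)$.

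Request types are i.i.d. If request $t+1$ has type $u$, it is served creator $c$ with probability $x_t(u,c)$ and then clicks independently with probability $p_{u,c}$. We track four counts, each initialized at one. Popularity $f_t(c)$ and affinity $A_t(u,c)$ count clicks, globally and per type. Likewise $e_t(c)$ and $E_t(u,c)$ count exposures. Planned and realized exposure are

$$R_t(c)=\sum_uq_ux_t(u,c),\qquad \widehat R_t(c)=e_t(c)/t.$$

*Popularity feedback* with exponents $\alpha_u>0$ is the policy $x_t(u,c)=x_{u,c}(f_t)$, where

$$x_{u,c}(f)=\frac{w_{u,c}f_c^{\alpha_u}}{\sum_{c'\in\mathcal C_u}w_{u,c'}f_{c'}^{\alpha_u}}.\tag{2}$$

For example, a softmax at temperature $\tau$ over the scores $p_{u,c}+\chi\log f_c$ has $w_{u,c}=e^{p_{u,c}/\tau}$ and $\alpha_u=\chi/\tau$.

The click flow to creator $c$ is $T_c(f)=\sum_uq_up_{u,c}x_{u,c}(f)$. It is unchanged when $f$ is rescaled. On the clock $\log t$, the mean dynamics of $f_t/t$ are $\dot f=T(f)-f$.

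### 2.2 Taste Contrast and Predictability

A market has *contrast at most $\Gamma$* if there are $\nu_u,\pi_c>0$ such that

$$1\le\frac{p_{u,c}}{\nu_u\pi_c}\le\Gamma\quad\text{for every eligible pair.}\tag{3}$$

The factors $\nu_u$ and $\pi_c$ absorb user activity and creator quality. In particular, (3) holds if each type's click probabilities lie within a factor $\Gamma$ of one another. It places no restriction on the weights.

A market is *predictable* under a policy if $E_t/t$ converges almost surely to a deterministic limit. The same then holds for $f_t/t$ and $\widehat R_t$. We write

$$s=s(\Gamma)=\frac{1+\Gamma}{2\sqrt\Gamma},\qquad\text{so that}\qquad\alpha^\star(\Gamma)=\frac{1+s}{2s}.$$

## 3 The Predictability Threshold

### 3.1 Why Can Sublinear Feedback Lock In?

**A two-user example.** Take two equally frequent types, two creators, and $k>1$. Type 1 has weights $(1,k)$ and click probabilities proportional to $(k^2,1)$. Type 2 is its mirror image. A gain for creator 1 now has two effects: it brings creator 1 more clicks from type 1, and it takes clicks from creator 2 among type 2.

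With common exponent $\alpha$ and $Y=(f_1/f_2)^\alpha$, the types serve creator 1 with odds $Y/k$ and $kY$. Hence

$$\frac{T_1}{T_2}=\Phi_k(Y):=\frac{Y(sY+1)}{Y+s},\qquad s=s(k^2),\qquad\Phi_k'(1)=\frac1{\alpha^\star(k^2)}.\tag{4}$$

The balanced equilibrium is therefore unstable when $\alpha>\alpha^\star(k^2)$. For $\alpha=2/3$ and $k+1/k=7$, we have $\Phi_k(4)=8$. These two symmetric creators have stable equilibria at popularity ratios $8:1$ and $1:8$.

### 3.2 Convergence up to the Threshold

The example is a local calculation in one small market. Our first theorem shows that no market of the same contrast loses predictability earlier, even through behavior far from equilibrium.

**Theorem 1 (Predictability up to the critical exponent).** *Let $\Gamma>1$. Consider popularity feedback in a market of contrast at most $\Gamma$, with $0<\alpha_u\le\alpha^\star(\Gamma)$ for every type. Then $T$ has exactly one positive fixed point $f^*$, and $f_t/t\to f^*$ almost surely. In particular, the market is predictable.*

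Every market has finite contrast, so exponents at most $1/2$ always suffice. If $p_{u,c}=\nu_u\pi_c$, taking $\Gamma$ near one covers all exponents below one.

**Proof idea.** Put $\phi(z)=(1-1/z)\,|\log z|^{s-1}$ and

$$L(f)=\sum_c\frac{f_c^*}{\pi_c}\int_1^{f_c/f_c^*}\phi(z)\,dz.\tag{5}$$

At $s=1$, this is a weighted relative entropy. The additional power of the logarithm is matched to the contrast. With this choice, each type separately makes a nonpositive contribution to $\dot L$, by the following inequality (proofs in Appendix B).

**Lemma 1 (One-type dissipation).** *Let $\Gamma>1$ and $0<a\le\alpha^\star(\Gamma)$. Let $Q$ be a positive probability vector, $\tilde p_c\in[1,\Gamma]$, $z_c>0$, and $M=\sum_cQ_cz_c^a$. Then*

$$\sum_cQ_c\,\tilde p_c\,\phi(z_c)\Big(z_c-\frac{z_c^a}{M}\Big)\ge0,$$

*with equality only if every $z_c=1$.*

## 4 Arbitrary Exposure Dynamics above the Threshold

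Let $B$ be the closed unit ball in $\mathbb R^d$ and $\Delta_n$ the probability simplex on $n$ creators. A *target dynamics* consists of continuous maps $V:B\to\mathbb R^d$ and $\rho:B\to\Delta_n$, with $\langle V(z),z\rangle<0$ when $|z|=1$. The field $V$ moves a state, and $\rho$ assigns an exposure distribution to that state.

A market *follows $(V,\rho)$ within $\varepsilon$* under a policy if it has $n$ marked creators and a speed $\varsigma>0$ with the following property. For every $|z^0|<1$, with positive probability there are a time $t_0$ and a Lipschitz path $z:[\varsigma\log t_0,\infty)\to B$ that starts within $\varepsilon$ of $z^0$ and satisfies

$$|\dot z-V(z)|\le\varepsilon\ \text{ a.e.},\qquad\|R_t-\rho(z(\varsigma\log t))\|_1\le\varepsilon\ \text{ for all }t\ge t_0.\tag{6}$$

We require the second bound also for $\widehat R_t$ at all sufficiently large $t$. Here $\rho$ is extended by zero to unmarked creators.

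**Theorem 2 (Universality of sublinear feedback).** *Fix $\Gamma>1$, $\alpha\in(\alpha^\star(\Gamma),1)$, and any function $F:(0,1)\to(0,\infty)$. For every target dynamics and every $\varepsilon>0$, some market with contrast at most $\Gamma$ and weights $w_{u,c}=F(p_{u,c})$ follows it within $\varepsilon$ under popularity feedback with exponent $\alpha$.*

Taking $F(p)=e^{p/\tau}$ shows that perfect click prediction does not remove the effect. Taking $F\equiv1$ shows that personalized candidate sets suffice, without personalized scores.

**Proof idea.** We tune several copies of the two-user example to criticality, which gives each copy one neutral direction. Additional types prescribe any quadratic dynamics along these directions, and auxiliary variables reduce general dynamics to quadratic ones. The resulting motion is small. Chains of creators amplify it by $\alpha/(1-\alpha)>1$ per link, and a large audience that rarely clicks converts it into exposure. Finally, copies of creators replace the chosen weights by $F(p)$ (Appendix C).

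**Corollary 1 (Random winners and perpetual cycles).** *With $\Gamma,\alpha,F,\varepsilon$ as in Theorem 2, each of the following holds in some such market.*

1. *Given finitely many $\rho^i\in\Delta_n$, each event $\{\limsup_t\|\widehat R_t-\rho^i\|_1\le\varepsilon\}$ has positive probability.*
2. *Given a closed curve in $\Delta_n$, with positive probability the limit set of $\widehat R_t$ lies within Hausdorff distance $\varepsilon$ of the curve.*

*Proof.* For the first claim, take $d=1$ and disjoint closed intervals $I_i\subset(-1,1)$. Set $\rho=\rho^i$ on $I_i$, with $V=1$ at its left endpoint and $V=-1$ at its right. A sufficiently accurate path starting near the midpoint stays in $I_i$.

For the second, take $d=2$ and $V(z)=(1-4|z|^2)z+(-z_2,z_1)$. On the annulus $1/4\le|z|\le3/4$, let $\rho$ parametrize the curve by the angle of $z$. A sufficiently accurate path starting near $|z|=1/2$ stays in the annulus and winds around it forever. □

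Thus, at a sublinear exponent, any of $n$ creators may end up with 99% of all exposure. In another market, they may take turns holding that share forever.

## 5 Controlling the Feedback

### 5.1 Which Penalty Restores Predictability?

The experiments of Anonymous (2026) combine popularity and affinity reinforcement with global and per-user log-share penalties. Giving each term its own exponent yields

$$x_t(u,c)\ \propto\ w_{u,c}\,f_t(c)^{\alpha}A_t(u,c)^{\beta}\,e_t(c)^{-\lambda}E_t(u,c)^{-\mu},\tag{7}$$

with $\alpha>0$ and $\beta,\lambda,\mu\ge0$. The single-audience calculation suggests that $\lambda+\mu>\alpha+\beta-1$ is enough. With personalized users, popularity counts twice and the global penalty does not lower the requirement.

**Theorem 3 (Exact per-user penalty).** *Consider the policy (7).*

*(i) If $\mu\ge2\alpha+\beta-1$ and $\lambda=0$, every market is predictable.*

*(ii) Let $\Gamma>1$ and $\mu<\alpha/\alpha^\star(\Gamma)+\beta-1$. For every $\lambda\ge0$, some two-creator market of contrast at most $\Gamma$ is not predictable.*

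*Consequently, some $\lambda\ge0$ makes all markets predictable if and only if $\mu\ge2\alpha+\beta-1$.*

Part (ii) with $\beta=\lambda=\mu=0$ gives the converse to Theorem 1 for every $\alpha>\alpha^\star(\Gamma)$. The global penalty fails because it responds to impressions, while reinforcement responds to clicks. Traffic that rarely clicks can hold impression shares nearly constant as popularity diverges (proof in Appendix D.1).

### 5.2 Why Exposure Targets Are Not Enough

At the start of each window of $N$ requests, *closed-loop CWOP* selects serving distributions that solve

$$\max_x\sum_{u,c}q_ux_{u,c}\big(p_{u,c}+\chi\log f_t(c)\big)\quad\text{s.t.}\quad\|R\|_2^2\le\eta,\ \ \|R\|_\infty\le\kappa,\ \ H(x_u)\ge h_0,\ \ x_{u,c}\ge\epsilon_0.\tag{8}$$

Here $R=\sum_uq_ux_u$, $H$ is Shannon entropy, and $\epsilon_0$ is an exploration floor on eligible pairs. This is the program of Anonymous (2026), with the popularity part of their feedback score.

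**Theorem 4 (Universality under exposure targets).** *Fix $\chi>0$, $N\ge1$, and ceilings $\eta,\kappa$. Let $(V,\rho)$ be a target dynamics with $\|\rho\|_2^2<\eta$ and $\|\rho\|_\infty<\kappa$ on $B$. For every $\varepsilon>0$, there are a market and floors $h_0,\epsilon_0>0$ such that uniform serving is strictly feasible and the market follows $(V,\rho)$ within $\varepsilon$ under closed-loop CWOP.*

Both conclusions of Corollary 1 can therefore occur inside the ceilings, although every plan meets every target. No positive feedback strength is small enough to exclude them.

**Proof idea.** A binding entropy floor produces a softmax whose temperature depends on the scores. Adding many unpopular creators pins this temperature near a chosen value, while those creators receive almost no exposure. CWOP then approximates the policy of Theorem 2 (Appendix D.2).

## 6 Conclusion

Sublinear reinforcement guarantees predictable exposure only up to $\alpha^\star(\Gamma)$. Beyond that value, personalized markets can approximate arbitrary dynamics. A sufficient per-user penalty removes this behavior in every market, whereas global penalties and exposure targets need not.

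The negative results are worst-case statements. The markets in Theorems 2 and 4 are large and evolve slowly in $\log t$, and Theorem 4 chooses the entropy floor together with the market. For policy (7) at fixed contrast, convergence between the two bounds of Theorem 3 remains open. Our positive results also do not cover $\lambda>0$ or multi-item slates.

## THE USE OF LARGE LANGUAGE MODEL

This paper, including its proofs, was produced by a language model. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

The results use no data or simulations. The appendices rely on textbook analysis and probability, and on one theorem of Freedman (1973), stated in Appendix A.2.

## A From Mean Dynamics to Random Serving

### A.1 Descent and Trapping

Let $N_t$ be an adapted vector process with deterministic initial value and bounded increments. Put

$$X_t=N_t/t,\qquad G_t=\mathbb E[N_{t+1}-N_t\mid\mathcal F_t]-X_t.$$

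Then $X_{t+1}-X_t=(G_t+U_{t+1})/(t+1)$ for bounded martingale differences $U_t$. The tails $W_t=\sum_{j\ge t}U_{j+1}/(j+1)$ tend to zero almost surely. Doob's inequality gives

$$\Pr\Big(\sup_{t\ge t_0}|W_t|>\gamma\ \Big|\ \mathcal F_{t_0}\Big)\le\frac{C}{\gamma^2t_0}.\tag{9}$$

Set $\theta_t=\sum_{j\le t}1/j$ and $\widetilde X(\theta_t)=X_t+W_t$, and interpolate linearly. On $[\theta_t,\theta_{t+1}]$, this path has velocity exactly $G_t$ and lies within $|W_t|+C/t$ of $X_t$.

**Lemma 2 (Descent).** *Consider a sample path on which $W_t\to0$, the limit set $\Lambda$ of $X_t$ lies in an open set $O$, and $G_t-G(X_t)\to0$ for a continuous field $G$ on $O$. Let $L=\max_iL_i\ge0$ be a maximum of finitely many $C^1$ functions on $O$. Suppose $\nabla L_i(x)\cdot G(x)<0$ whenever $x\in\Lambda$ and $L_i(x)=L(x)>0$. Then $L=0$ on $\Lambda$.*

*Proof.* Fix $\varepsilon>0$. There is $c>0$ such that, at all large times with $L(\widetilde X)\ge\varepsilon$, the right derivative of $L(\widetilde X)$ is at most $-c$. Otherwise a convergent subsequence would give a point of $\Lambda$ violating the hypothesis. Thus $L(\widetilde X)$ eventually stays at most $\varepsilon$. □

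A *cell* is a closed set of the form $D=\{x\in O:h_i(x)\le0\ \forall i\}$, with finitely many $C^1$ functions $h_i$ on an open set $O$. A point is *inner* if every inequality is strict. A field $G$ *enters* $D$ if $\nabla h_i(x)\cdot G(x)<0$ whenever $x\in D$ and $h_i(x)=0$. This property is preserved by smooth changes of coordinates. For compact $D$ and continuous $G$, it also survives small uniform perturbations of $G$.

A point is *attainable* if each of its neighborhoods contains $X_t$ with positive probability for every sufficiently large $t$.

**Lemma 3 (Trapping).** *Let $x^0$ be an attainable inner point of a cell $D$. Suppose there is $\gamma_0>0$ such that, for all large $t$ and every history,*

$$x\in D,\quad h_i(x)=0,\quad|X_t-x|\le\gamma_0\quad\Longrightarrow\quad\nabla h_i(x)\cdot G_t<0.\tag{10}$$

*Then for every $\gamma>0$ and all large $t_0$, the following event has positive probability: from time $\theta_{t_0}$, the path $\widetilde X$ starts within $\gamma$ of $x^0$, stays in $D$, and stays within $\gamma$ of the current $X_t$.*

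*Proof.* Shrink $\gamma$ so that $\gamma\le\gamma_0$ and all points within $\gamma$ of $x^0$ are inner. Condition on $|X_{t_0}-x^0|\le\gamma/2$. By (9), with conditional probability at least $1/2$ the two paths remain within $\gamma/2$ forever. If $\widetilde X$ ceased to be inner, then at the first such time it would lie in $D$ with some $h_i=0$. The left derivative of $h_i(\widetilde X)$ would be nonnegative, contradicting (10). □

### A.2 Every Eligible Pair Keeps a Positive Share

We use the following theorem of Freedman (1973). A sum of uniformly bounded, nonnegative adapted variables and the sum of their conditional means almost surely converge or diverge together. When they diverge, the ratio of their partial sums tends to one.

**Lemma 4 (Linear growth).** *Consider (7) with $\lambda=0$, allowing $\alpha=\alpha_u$ to depend on the type. If $\alpha_u+\beta-\mu<1$, then $\liminf_tE_t(u,c)/t>0$ almost surely for every $c\in\mathcal C_u$.*

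*Proof.* Fix $u$. Put $b=\beta-\mu$, $k=1-\alpha_u-b>0$, and $k'=\min\{k,1\}$. Implied constants below may be random but do not depend on time.

Draw each pair's clicks from its own Bernoulli sequence. The strong law gives $A_t(u,c)\asymp E_t(u,c)$, so $E_t(u,c)\lesssim f_t(c)\lesssim t$. The unnormalized weight $\omega_t(c)$ in (7) therefore satisfies

$$E_t(u,c)^{1-k}\lesssim\omega_t(c)\lesssim t^{\alpha_u}E_t(u,c)^b.$$

Define

$$\psi_j(c)=\frac{j^{k'-k}}{\omega_j(c)},\qquad K_t(c)=\sum_{1\le j<t}\psi_j(c)\,\mathbf 1\{\text{request }j+1\text{ has type }u\text{ and is served }c\}.$$

Since $E_j(u,c)\le2j$, we have $\psi_j(c)\lesssim E_j(u,c)^{k'-1}\le1$. Hence $K_t(c)\lesssim E_t(u,c)^{k'}$.

For large $t$, some candidate has been served to $u$ at least $q_ut/(2|\mathcal C_u|)$ times. During the later half of these servings, $j\asymp E_j\asymp t$ and $\psi_j\gtrsim t^{k'-1}$. Thus $\max_cK_t(c)\gtrsim t^{k'}$.

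The conditional mean of the $j$th summand is $q_uj^{k'-k}/\sum_{c'}\omega_j(c')$, which does not depend on $c$. Apply Freedman's theorem with $\psi_j$ truncated at each integer level. Almost surely some level makes the truncation inactive, so the sums $K_t(c)$ are all asymptotically equivalent. Therefore $E_t(u,c)^{k'}\gtrsim t^{k'}$ for every candidate. □

## B The Threshold: Proofs

### B.1 Proof of Lemma 1

*Proof.* Put $k=\sqrt\Gamma$ and $r=(k-1)/(k+1)$. Then

$$k=\frac{1+r}{1-r},\qquad s=\frac{1+r^2}{1-r^2},\qquad\alpha^\star=\frac1{1+r^2},\qquad\frac{1-a}{a}\ge r^2.$$

**Two scalar bounds.** We have

$$\frac{v^s(1+rv)}{v-r}\ge k\quad(v>r),\qquad\frac{v^s(1-rv)}{v+r}\le\frac1k\quad(0<v<1/r).\tag{11}$$

Both are equalities at $v=1$. The logarithmic derivatives of the left sides with respect to $\log v$ are

$$s+\frac{rv}{1+rv}-\frac{v}{v-r}\qquad\text{and}\qquad s-\frac{rv}{1-rv}-\frac{v}{v+r}.$$

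The first is increasing, the second is decreasing, and both vanish at $v=1$. This proves (11).

**Reduction to a pointwise inequality.** Write $z=e^{2\zeta}$ and $M=e^{2m}$. Put $I=(1-a)\zeta+m$ and $J=a\zeta-m$, so that $I+J=\zeta$. Then

$$\phi(z)\Big(z-\frac{z^a}M\Big)=2^{s+1}e^{J}|\zeta|^{s-1}\sinh\zeta\,\sinh I,\qquad\frac{z^a}M-1=2e^J\sinh J.$$

If $m=0$, the first expression is positive unless $\zeta=0$, and the lemma follows.

Suppose $m\ne0$. The definition of $M$ gives $\sum_cQ_ce^{J_c}\sinh J_c=0$. It therefore suffices to find a constant $\ell$ such that

$$\tilde p\,|\zeta|^{s-1}\sinh\zeta\,\sinh I>\ell\sinh J\qquad\text{for all }\zeta\in\mathbb R,\ \tilde p\in[1,\Gamma].\tag{12}$$

Negating $\zeta,m,\ell$ preserves both sides, so assume $m>0$. Set

$$\bar\zeta=\frac m{ar},\qquad\ell=rk\bar\zeta^{\,s},\qquad v=|\zeta|/\bar\zeta.$$

Then $a|\zeta|=mv/r$ and $(1-a)|\zeta|\ge mrv$.

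**Case $J>0$.** Here $\zeta>J=m(v-r)/r$ and $I\ge m(1+rv)$. Since $\sinh(y)/y$ increases for $y>0$, we have $\sinh\zeta/\sinh J>\zeta/J$. The left side of (12), divided by $\sinh J$, therefore exceeds

$$\frac{\zeta^sI}{J}\ge r\bar\zeta^{\,s}\,\frac{v^s(1+rv)}{v-r}\ge\ell.$$

**Case $\zeta<0<I$.** Both sides of (12) are negative. Here $|J|=|\zeta|+I=m(v+r)/r$ and $I\le m(1-rv)$. Since $\coth y>1/y$ for $y>0$,

$$\frac{\sinh|\zeta|\,\sinh I}{\sinh|J|}=\frac1{\coth|\zeta|+\coth I}<\frac{|\zeta|I}{|J|}.$$

The absolute value of the left side of (12), divided by $\sinh|J|$, is thus less than

$$k^2\,\frac{|\zeta|^sI}{|J|}\le k^2r\bar\zeta^{\,s}\,\frac{v^s(1-rv)}{v+r}\le\ell.$$

**Remaining case.** We have $J\le0$, and either $\zeta\ge0$ or $I\le0$. The left side is nonnegative and the right side is nonpositive. If the right side vanishes, then $\zeta=I>0$ and the left side is positive. This proves (12). □

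### B.2 Proof of Theorem 1

*Proof.* On $[\varepsilon,1]^{\mathcal C}$, where $\mathcal C$ is the set of creators, we have $c_0\varepsilon^{\alpha^\star}\le T_c\le1$ for a constant $c_0>0$ independent of $\varepsilon$. Since $\alpha^\star<1$, the map $T$ preserves this box for small $\varepsilon$. Brouwer's theorem gives a positive fixed point $f^*$.

Write $z_c=f_c/f_c^*$, $Q_{u,c}=x_{u,c}(f^*)$, and $M_u=\sum_cQ_{u,c}z_c^{\alpha_u}$. Using $f^*=T(f^*)$,

$$T_c(f)-f_c=\sum_uq_up_{u,c}Q_{u,c}\Big(\frac{z_c^{\alpha_u}}{M_u}-z_c\Big).$$

The function $L$ in (5) is $C^1$, nonnegative, and zero only at $f^*$. It satisfies

$$\nabla L\cdot(T-f)=-\sum_uq_u\nu_u\sum_{c\in\mathcal C_u}Q_{u,c}\frac{p_{u,c}}{\nu_u\pi_c}\,\phi(z_c)\Big(z_c-\frac{z_c^{\alpha_u}}{M_u}\Big).$$

By Lemma 1, this is negative unless $f=f^*$. In particular, the positive fixed point is unique.

By Lemma 4, the limit set of $X_t=f_t/t$ almost surely lies in the positive orthant. Here $G_t=T(X_t)-X_t$, so Lemma 2 gives $X_t\to f^*$. The martingale strong law then gives $E_t(u,c)/t\to q_uQ_{u,c}$. □

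## C Universality: Proofs

### C.1 Constructing the Mean Dynamics

Write $R(f)=\sum_uq_ux_u(f)$.

**Proposition 1.** *Under the hypotheses of Theorem 2, there is a market with the required contrast and weights, a compact cell $D\subset\{f>0:\sum_cf_c<1\}$, a smooth map $Z:D\to B$, and $\varsigma\in(0,\varepsilon]$ such that $T-f$ enters $D$ and*

$$\big|\nabla Z\cdot(T-f)-\varsigma V(Z)\big|\le\varsigma\varepsilon,\qquad\|R(f)-\rho(Z)\|_1\le\varepsilon\qquad\text{on }D.\tag{13}$$

*Every point of the open ball is the image under $Z$ of an inner point.*

*Proof.* Until Step 5, we specify a type by its weights and its positive *intensities*, which stand for the products $q_up_{u,c}$. These determine its click flow. A type is *admissible* if its intensities differ by a factor less than $\Gamma$.

**Step 1: Quadratic dynamics.** By uniform approximation, we may assume that $V$ is polynomial and that $\rho_i\propto e^{\alpha P_i}$ for polynomials $P_1,\dots,P_n$.

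Choose polynomials $S_1,\dots,S_J$ with $S_j(z)=z_j$ for $j\le d$ and $S_j=\Pi_j(S_1,\dots,S_{j-1})$ for $j>d$, where $\deg\Pi_j\le2$. Building monomials one factor at a time, we can arrange that the entries after the first $d$ include every $V_j$ and $P_i$.

For $y\in\mathbb R^J$, write $z=(y_1,\dots,y_d)$. Define a quadratic field $\mathcal V$ by

$$\mathcal V_j(y)=y_{j'}\ \text{ where }S_{j'}=V_j\quad(j\le d),\qquad\mathcal V_j(y)=K(\Pi_j(y)-y_j)\quad(j>d).$$

Let

$$D_0=\{y:\ |z|^2\le1,\ \ |y_j-S_j(z)|\le\varepsilon_j\text{ for }j>d\}.$$

Choose $\varepsilon_J$ small. Then choose $\varepsilon_{J-1},\dots,\varepsilon_{d+1}$ successively smaller, so that $|\Pi_j(y)-S_j(z)|\le\varepsilon_j/2$ on $D_0$.

The velocity of $z$ is $V(z)+O(\varepsilon_J)$. It does not depend on $K$, and it points inward at $|z|=1$. On a face $|y_j-S_j(z)|=\varepsilon_j$, the outward derivative is at most $-K\varepsilon_j/2+O(1)$. Fix $K$ large enough that $\mathcal V$ enters $D_0$.

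**Step 2: Types that span all quadratic terms.** Introduce $2J$ creators $j^\pm$, with coordinates $\log f_{j^\pm}=\sigma_j\pm\xi_j$. A type eligible for all of them, with weights summing to one, serves $c$ with probability

$$x_c=\frac{w_c}{1+\sum_{c'\ne c}w_{c'}\upsilon_{c'}},\qquad\upsilon_{c'}=(f_{c'}/f_c)^\alpha-1.$$

The $\upsilon_{c'}$ are coordinates near $f=\mathbf 1$ modulo scaling. The second-order Taylor polynomial of $x_c$ is $w_c(1-w\cdot\upsilon+(w\cdot\upsilon)^2)$.

These polynomials span all polynomials of degree at most two in $\upsilon$. Indeed, a linear functional annihilating them gives, after division by $w_c$, a polynomial in $(w_{c'})_{c'\ne c}$ that vanishes on an open set. All its coefficients vanish, so the functional is zero.

Since $\Gamma>1$, two admissible types can have the same weights and intensities that differ only at $c$. Their flows differ by a multiple of $x_c$ in coordinate $c$ alone. Hence the flows of some finite family $\mathcal K$ of admissible types span, to second order at $\mathbf 1$, all smooth scale-invariant maps into $\mathbb R^{2J}$. Enlarge $\mathcal K$ so that it is closed under each swap $j^+\leftrightarrow j^-$.

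**Step 3: Critical pairs.** Give pair $j$ the two types of Section 3.1 with parameter $k_j$, scaled so that each creator receives flow $a_j$ at $\mathbf 1$. Add the family $\mathcal K$, with all its intensities multiplied by $\iota_0>0$. By (4), at $f=\mathbf 1$,

$$T_{j^\pm}=a_j+\iota_0b_j,\qquad\partial_{\xi_j}T_{j^+}=a_j\frac{\alpha}{\alpha^\star(k_j^2)}+\iota_0b_j',$$

where $b_j,b_j'$ depend only on $\mathcal K$. As $k^2$ runs from $1$ to $\Gamma$, the ratio $\alpha/\alpha^\star(k^2)$ passes from below one to above one. For small $\iota_0$, we can therefore choose $a_j>0$ and $1<k_j^2<\Gamma$ to make both displayed quantities equal to one.

The origin is now an equilibrium. By the swap symmetries, $\dot\sigma$ is even in every $\xi_i$, while $\dot\xi_j$ is odd in $\xi_j$ and even in the other $\xi_i$. Also $\partial_{\xi_j}\dot\xi_j=0$ at the origin. The flows of the pair types do not depend on $\sigma$. Therefore

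$$\dot\xi=O(|\xi||\sigma|+|\xi|^3),\qquad\dot\sigma=-\Sigma\sigma+O(|\sigma|^2+|\xi|^2),$$

with $\Sigma=\mathrm{Id}+O(\iota_0)$. Fix $\iota_0$ so that $\|\Sigma-\mathrm{Id}\|\le1/2$.

For $0<\delta\le1$, the quadratic polynomial $\delta^2\mathcal V(\xi/\delta)$ has bounded coefficients. By Step 2, there is $\iota>0$, independent of $\delta$, with the following property. Changing the multiplier of each type in $\mathcal K$ by less than $\iota_0/2$ adds

$$\pm\iota\delta^2\mathcal V_j(\xi/\delta)+O\big((|\sigma|+|\xi|)^3\big)$$

to $T_{j^\pm}$, uniformly in $\delta$. Make this change. All types remain admissible.

Let $y=\xi/\delta$ and $D_1=\{y\in D_0,\ |\sigma|^2\le C_0^2\delta^4\}$. When $C_0\delta\le1$, we have $\dot\sigma=-\Sigma\sigma+O(\delta^2)$ on $D_1$, with a constant independent of $C_0$. Fix $C_0$ large enough that the field points inward on the $\sigma$-face. Then, on $D_1$,

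$$\dot y=\iota\delta\big(\mathcal V(y)+O(\delta)\big),\qquad|\dot f_c/f_c|\le C_1\delta^2,\tag{14}$$

for a constant $C_1>0$. For small $\delta$, the field enters $D_1$. Set $\varsigma=\iota\delta$ and $Z=(y_1,\dots,y_d)$.

**Step 4: Amplification.** Let $g=\alpha/(1-\alpha)>1$, and take $\delta=g^{-m}$ for a large even integer $m$. For each $i\le n$, add a chain of creators numbered $1,\dots,m$. Its creator $0$ is the existing $j^+$ with $S_j=P_i$. Mark the last creator of each chain.

For a small $\gamma>0$, write $f_l=\gamma^le^{\zeta_l}$ along a chain. For each $l\ge1$, add a type with candidates $(l-1,l)$, weights $(1,\gamma^{1/2-\alpha})$, and both intensities equal to $\gamma^{l-1/2}$. It serves $l$ with odds $\gamma^{1/2}e^{\alpha(\zeta_l-\zeta_{l-1})}$. Its flow to $l-1$, divided by $f_{l-1}$, is $O(\gamma^{1/2})$.

Also add an *audience type* whose candidates are the marked creators, with equal weights and equal intensities $\gamma^{m+1}$.

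As $\gamma\to0$, the field in these coordinates converges uniformly on compact sets. In the limit, the dynamics of Step 3 are unchanged and

$$\dot\zeta_l=v_l:=e^{-(1-\alpha)(\zeta_l+g\zeta_{l-1})}-1,\qquad\dot v_l=-(1-\alpha)(1+v_l)(v_l+g\dot\zeta_{l-1}).$$

Put $\bar v_l=(l+1)g^lC_1\delta^2$. For large $m$, all these numbers are at most $(m+1)C_1\delta\le1/2$. Add the constraints $|v_l|\le\bar v_l$ for $1\le l\le m$ to $D_1$, obtaining a compact cell $D_2$.

On $D_2$ we have $g|\dot\zeta_{l-1}|\le g\bar v_{l-1}<\bar v_l$, using (14) when $l=1$. Hence the limiting field enters $D_2$. Moreover, $|\zeta_l+g\zeta_{l-1}|\le2\bar v_l/(1-\alpha)$, so

$$|\zeta_m-g^m\zeta_0|\le\sum_{l=1}^mg^{m-l}\frac{2\bar v_l}{1-\alpha}=O(m^2\delta).$$

Since $g^m\zeta_0=y_j+O(\delta)$, it follows that $|\zeta_m-P_i(Z)|\le\varepsilon_J+O(m^2\delta)$.

The audience type serves each marked creator with probability proportional to its $e^{\alpha\zeta_m}$. For small $\varepsilon_J$ and large $m$, this distribution is within $\varepsilon/4$ of $\rho(Z)$ in $\ell_1$. The limiting velocity of $Z$ is then also within $\varsigma\varepsilon/4$ of $\varsigma V(Z)$. Fix $m$, and then fix $\gamma$ so small that the actual field enters $D_2$ and the velocity error is at most $\varsigma\varepsilon/2$.

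For $|z^0|<1$, the point with $y=S(z^0)$, $\sigma=0$, and all $v_l=0$ is inner.

**Step 5: Probabilities and prescribed weights.** Give the audience type probability $1-\varepsilon/8$, and divide the rest equally among the other types. Set $p_{u,c}$ equal to $\nu/q_u$ times the intensity. This multiplies $T$ by $\nu$, so the field enters $\nu D_2$. For small $\nu$, all $p_{u,c}<1$ and $\sum_cf_c<1$ on this cell. Admissibility gives contrast at most $\Gamma$.

Rescale each type's weights so that its marked candidates have weight $F(p_{u,c})$. This is possible because the audience type has equal weights and equal click probabilities, and every other type has at most one marked candidate.

Replace each unmarked creator by $M$ copies, and put

$$n_{u,c}=\big\lceil M^\alpha w_{u,c}/F(p_{u,c})\big\rceil.$$

This is at most $M$ for large $M$. Split type $u$ into equally likely subtypes, one for each way to choose $n_{u,c}$ copies of every unmarked candidate $c$. A subtype sees its chosen copies and the marked candidates of $u$. Each copy has click probability $p_{u,c}$ and weight $F(p_{u,c})$.

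Let $f_c$ now denote the total popularity of the copies of $c$. Define $D$ by requiring these totals to lie in $\nu D_2$ and requiring $\log(f_{c'}/f_{c''})\le1/M$ for copies $c',c''$ of the same creator. On $D$, the copies of $c$ seen by a subtype have total serving weight

$$n_{u,c}F(p_{u,c})(f_c/M)^\alpha(1+O(1/M))=(1+o(1))\,w_{u,c}f_c^\alpha.$$

For large $M$, the inward inequalities for the totals therefore persist, and (13) holds.

It remains to check a face $f_{c'}/f_{c''}=e^{1/M}$. A subtype that sees both copies serves them in ratio $e^{\alpha/M}$. Pair each subtype that sees only $c'$ with the one obtained by exchanging the two copies. Their serving probabilities have ratio at most $e^{\alpha/M}$, because the first has the larger normalizing sum. Thus $T_{c'}\le e^{\alpha/M}T_{c''}$. Since $\alpha<1$, this gives $T_{c'}/f_{c'}<T_{c''}/f_{c''}$, so the field points inward. Splitting the totals equally among copies preserves inner points. □

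### C.2 Proof of Theorem 2

*Proof.* Apply Proposition 1 with a sufficiently small tolerance. For $X_t=f_t/t$, compactness and continuity give (10). Every vector of click counts with total at most $t$ has positive probability at time $t$, so every point of $D$ is attainable.

Apply Lemma 3 at an inner point above $z^0$. Let $c_E=\lim_t(\theta_t-\log t)$, and define $z(\varsigma(\theta-c_E))=Z(\widetilde X(\theta))$. The path $\widetilde X$ has velocity $T(X_t)-X_t$ and stays as close to $X_t$ as we wish. For large $t_0$, (13) therefore gives (6).

Finally, $\widehat R_t-t^{-1}\sum_{j<t}R_j\to0$ almost surely by the martingale strong law. The path $z$ is $C$-Lipschitz with $C=1+\max|V|$, and $t^{-1}\sum_{1\le j<t}\log(t/j)\le1$. Let $\omega$ be a concave modulus of continuity of $\rho$. Averaging (6) over $j$ adds an error of at most $\omega(C\varsigma)+o(1)$, which is small because $\varsigma$ is small. □

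## D Control: Proofs

### D.1 Proof of Theorem 3

*Proof.* Put $b=\beta-\mu$.

**Part (i).** Take $X_t=E_t/t$. By Lemma 4, its limit points are positive, and they satisfy $\sum_cX_{u,c}=q_u$. Also $A_t(u,c)/E_t(u,c)\to p_{u,c}$. Hence $G_t-G(X_t)\to0$, where

$$G_{u,c}=q_u\bar x_{u,c}-X_{u,c},\qquad\bar x_{u,c}\propto w_{u,c}p_{u,c}^\beta\,\bar f_c^{\,\alpha}X_{u,c}^b,\qquad\bar f_c=\sum_up_{u,c}X_{u,c}.$$

Consider popularity feedback with exponent $\alpha/(1-b)\le1/2$ and weights $(w_{u,c}p_{u,c}^\beta)^{1/(1-b)}$. By Theorem 1, it has a positive fixed point $f^*$, with serving probabilities $Q_{u,c}$. Then $X^*_{u,c}=q_uQ_{u,c}$ satisfies $\bar f(X^*)=f^*$ and $G(X^*)=0$.

Put $z_{u,c}=X_{u,c}/X^*_{u,c}$ and $Z_c=\bar f_c/f_c^*$, and let

$$L=\max_u\max_{c,c'\in\mathcal C_u}\log(z_{u,c}/z_{u,c'}).$$

At a limit point, $\sum_cQ_{u,c}z_{u,c}=1$. Each row of $z$ is therefore identically one or has entries on both sides of one. If $L>0$, it follows that $|\log z_{u,c}|<L$. Each $Z_c$ is a convex combination of the $z_{u,c}$, so $|\log Z_c|<L$ as well.

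Along $G$, the derivative of $\log z_{u,c}$ is $Z_c^\alpha z_{u,c}^{b-1}/M_u-1$, where $M_u>0$ does not depend on $c$. For a triple attaining $L>0$, the derivative of $\log(z_{u,c}/z_{u,c'})$ thus has the sign of

$$\alpha\log(Z_c/Z_{c'})-(1-b)L<(2\alpha+b-1)L\le0.$$

Lemma 2 gives $L=0$ at every limit point, and hence $X_t\to X^*$.

**Part (ii).** Let $k=\sqrt\Gamma$. The hypothesis and (4) give $\alpha\Phi_k'(1)+b>1$. Fix $Y>1$ with

$$\Phi_k(Y)^\alpha Y^b>Y.\tag{15}$$

Types 1 and 2 each have probability $\varepsilon/2$, with click probabilities $(\frac12,\frac1{2\Gamma})$ and $(\frac1{2\Gamma},\frac12)$. Put $r_1=1/k$ and $r_2=k$, and choose weights with

$$w_{u,1}/w_{u,2}=r_u^{1-b}(p_{u,1}/p_{u,2})^{-\beta}.$$

For each creator, add a type that sees only that creator, has probability $(1-\varepsilon)/2$, and clicks with probability $\varepsilon^2$. This market is symmetric and has contrast at most $\Gamma$.

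Take $X_t=(E_t,A_t)/t$, with coordinates $(E,A)$. Define a cell by

$$\Big|\sum_cE_{u,c}-q_u\Big|\le\varepsilon^2,\qquad|A_{u,c}-p_{u,c}E_{u,c}|\le\varepsilon^2,$$

for all types and eligible pairs, together with

$$h_u:=Yr_uE_{u,2}-E_{u,1}\le0\qquad(u=1,2).$$

We check (10) with $\gamma_0=\varepsilon^3$ and small $\varepsilon$. Each quantity inside an absolute value has drift equal to its own negative, which handles those faces.

Near the cell, types 1 and 2 have given creator 1 at least the shares corresponding to odds $Y/k$ and $kY$, up to $O(\varepsilon)$. The other types supply an $O(\varepsilon)$ fraction of clicks and almost all impressions. By (4), for large $t$,

$$f_t(1)/f_t(2)\ge\Phi_k(Y)-O(\varepsilon),\qquad e_t(1)/e_t(2)=1+O(\varepsilon).\tag{16}$$

Near the face $h_u=0$, type $u$ has exposure ratio $Yr_u$ and affinity ratio $Yr_up_{u,1}/p_{u,2}$, up to factors $1+O(\varepsilon)$. Its serving odds for creator 1 are therefore at least $(1-O(\varepsilon))\,r_u\Phi_k(Y)^\alpha Y^b$. By (15), these odds exceed $Yr_u$ by a fixed factor. The drift of $h_u$ is

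$$q_u\big(Yr_ux_t(u,2)-x_t(u,1)\big)-h_u(X_t)\le-c\varepsilon+O(\varepsilon^3)<0$$

for a constant $c>0$.

The point with exact row sums, $A=pE$, and $E_{u,1}=2Yr_uE_{u,2}$ for $u=1,2$ is inner and attainable. Lemma 3 and (16) give $\liminf_tf_t(1)/f_t(2)>1$ with positive probability. By symmetry, the same holds with the creators exchanged. The market is not predictable.

The final assertion follows because $1/\alpha^\star(\Gamma)\to2$. □

### D.2 Proof of Theorem 4

*Proof.* Apply Proposition 1 with $\Gamma=9$, $\alpha=0.9$, $\tau=\chi/\alpha$, $F(p)=e^{p/\tau}$, and a small tolerance $\varepsilon'$. Call the resulting types and creators *original*. Multiply their request probabilities by $1-\varepsilon'$, which only rescales the cell $D$. Choose an integer $K$ larger than the size of every candidate set, and fix $h_0\in(\log(K-1),\log K)$.

**Filler creators.** Let $M$ be a large multiple of $K$, and put $\varpi=M^{-1/\alpha}$. Add $M$ filler creators, eligible for every original type with click probability $\varpi$. Divide them into groups of $K$. Give each group its own type, eligible only for that group, with probability $q'=\varepsilon'K/M$ and click probability $\varpi/q'$. The latter is below one for large $M$, since $\alpha<1$.

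A distribution on $K$ points with entropy at least $h_0$ has all coordinates at least some $c_0>0$. Under any feasible plan, each filler's click flow therefore lies in $[c_0\varpi,2\varpi]$. Add the filler constraints $c_0\varpi/2\le f_c\le3\varpi$ to $D$, obtaining a compact cell $D'$. Every feasible plan points inward on these new faces. Since $M\varpi\to0$, total popularity remains below one.

**The temperature is pinned.** For $f\in D'$, first solve (8) with only the entropy constraints. The problem separates over types. For an original type, consider the softmax of its scores at temperature $\tau'\in[\tau/2,2\tau]$. Uniformly on $D'$, each original candidate has unnormalized weight $\Theta(1)$, and each filler has weight $\Theta(M^{-\tau/\tau'})$.

For fixed $\tau'<\tau$, the total filler probability decays as a power of $M$. The entropy is then at most $\log(K-1)+o(1)<h_0$. For fixed $\tau'>\tau$, the filler probability tends to one and the entropy tends to infinity. Hence the entropy equals $h_0$ at some temperature $\tau+o(1)$. By the Gibbs variational principle, this softmax is the type's unique optimizer.

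Each filler has probability $O(1/M)$ under this optimizer. If their total probability is $\vartheta$, then $h_0\ge\vartheta(\log M-O(1))$, so $\vartheta\to0$. Thus the plans of the original types converge to (2), uniformly on $D'$.

For large $M$, the inward inequalities persist and (13) holds with tolerance $O(\varepsilon')$. For small $\varepsilon'$, the aggregate exposure then lies strictly inside both ceilings. Restoring the ceilings therefore leaves the optimizers unchanged.

**Exploration and windows.** Uniform serving gives every type entropy at least $\log K>h_0$ and every creator share at most $2/M$. It is strictly feasible for large $M$. Fix such an $M$.

Mixing with uniform serving shows that the feasible sets converge as $\epsilon_0\downarrow0$. By the maximum theorem and uniqueness, the original types' optimal plans change uniformly little when $\epsilon_0$ is small and $f\in D'$ is slightly perturbed. Fix such an $\epsilon_0>0$.

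Replacing $f_t$ by $X_t=f_t/t$ shifts all scores equally and does not affect (8). The plan used at time $t$ was computed at a point within $O(N/t)$ of $X_t$. Thus (10) holds for every choice among optimal plans. The exploration floor makes every point of $D'$ attainable, and the argument of Appendix C.2 completes the proof. □
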